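\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newenvironment{proofof}[1]{\medskip\noindent{\it Proof of #1:}}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{A short proof of the finite-time guarantee for optimization on continuous domains by Markov chain Monte Carlo methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lecchini-Visintini, Lygeros and Maciejowski on the probability that simulated annealing, at equilibrium, returns an approximate domain optimizer. The proof consists of one comparison of two integrals and one monotone limit. It gives a stronger bound, which is the best possible under the same assumptions.
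\end{abstract}

\section{Introduction}\label{sec:intro}

Simulated annealing \cite{KGV} looks for the maximum of a function by running a Markov chain whose equilibrium distribution favours large values. On a continuous domain the exact maximizers typically form a null set, and the classical convergence theory is asymptotic \cite{HS}. A guarantee after finitely many steps requires a notion of approximate solution, together with a computable lower bound on the equilibrium probability of such solutions.

Lecchini-Visintini, Lygeros and Maciejowski \cite{LLM} supplied both. Adapting an idea of Vidyasagar \cite{Vid}, they accept a point if it can be improved by more than $\epsilon$ only on a fraction at most $\alpha$ of the domain. Their main result \cite[Theorem~2]{LLM} bounds the equilibrium probability of these points from below, for every measurable criterion with values in $[0,1]$. The only proof known to us is the one in \cite{LLM} and in its conference predecessor \cite{LLMconf}. It treats an auxiliary notion of optimality by means of a quantile of an auxiliary measure, and then translates the result back. Recent guarantees for Langevin methods, such as \cite{KM}, concern smooth criteria and do not cover this setting.

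Here we prove the theorem directly from the definition. A point that fails to be acceptable comes, by definition, with a large set of much better points. This set alone is enough to show that the failing point and everything below it have small probability. The sets obtained from different failing points are nested, so the same bound holds for their union. There is no need to locate the level at which failure begins.

The argument has two standard ingredients, and we claim neither as new. The first is to compare the weights of a sublevel set and a superlevel set, so that the normalizing constant cancels. This is one step of the proof in \cite{LLM}, and it is also how McSherry and Talwar analyse the exponential mechanism \cite{MT}. The second is the passage to the limit along nested sets, as in the usual proof of the validity of $p$-values \cite[Section~3.3]{LR}. Our contribution is to apply the first at an arbitrary failing level, which makes the rest of the original proof unnecessary and gives the exact constant.

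Section~\ref{sec:opt} fixes the notation, and Section~\ref{sec:mcmc} states the theorem and its sharp form. Section~\ref{sec:num} evaluates the gain on an example. Section~\ref{sec:comp} compares the proof with earlier arguments, and Section~\ref{sec:end} concludes. The proofs are in the Appendix and rely on no cited result.

\section{Approximate optimizers}\label{sec:opt}

Let $U$ be a criterion to be maximized over a measurable set $\Theta\subseteq\mathbb{R}^n$, and write $\lambda$ for Lebesgue measure. We abbreviate $\{\theta\in\Theta \mid U(\theta)>u\}$ to $\{U>u\}$, and drop the braces inside a measure.

\smallskip
\begin{assumption}\label{assu}
$0<\lambda(\Theta)<\infty$, and $U:\Theta\to[0,1]$ is measurable.
\end{assumption}
\smallskip

This is Assumption~1 of \cite{LLM}. The condition $\lambda(\Theta)>0$ is implicit there, since it is needed to define the equilibrium distribution.

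\smallskip
\begin{definition}[\cite{LLM}]\label{def}
For $\epsilon\geq0$ and $\alpha\in[0,1]$, the \emph{approximate domain optimizers} of $U$ with value imprecision $\epsilon$ and residual domain $\alpha$ are the elements of
\[
\Theta(\epsilon,\alpha):=\bigl\{\theta\in\Theta \;\big|\; \lambda\bigl(U>U(\theta)+\epsilon\bigr)\leq\alpha\,\lambda(\Theta)\bigr\}.
\]
\end{definition}
\smallskip

Whether $\theta$ belongs to this set depends only on the number $U(\theta)$. If a value fails the test, then so does every smaller value.

\section{Optimization with MCMC: finite-time guarantees}\label{sec:mcmc}

For $J>0$ and $\delta>0$, consider the probability distribution on $\Theta$ given by
\begin{equation}\label{eq:pi}
\pi(d\theta;J,\delta)\propto[U(\theta)+\delta]^J\,\lambda(d\theta).
\end{equation}
This is the target distribution of the Markov chain Monte Carlo (MCMC) algorithms studied in \cite{LLM}, with $J$ as the inverse temperature. The main theorem of that paper is the following.

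\smallskip
\begin{theorem}[{\cite[Theorem~2]{LLM}}]\label{thm:LLM}
Under Assumption~\ref{assu}, for all $J\geq1$, $\delta>0$, $\alpha\in(0,1]$ and $\epsilon\in[0,1]$,
\begin{equation}\label{eq:LLM}
\pi(\Theta(\epsilon,\alpha);J,\delta)\geq
\frac{1}{\displaystyle 1+\left[\frac{1+\delta}{\epsilon+1+\delta}\right]^{J}
\left[\frac1\alpha\,\frac{1+\delta}{\epsilon+\delta}-1\right]\frac{1+\delta}{\delta}}\,.
\end{equation}
\end{theorem}
\smallskip

We prove it in a stronger form.

\smallskip
\begin{theorem}\label{thm:main}
Under Assumption~\ref{assu}, for all $J>0$, $\delta>0$, $\alpha\in(0,1]$ and $\epsilon\in[0,1]$,
\begin{equation}\label{eq:main}
\pi(\Theta(\epsilon,\alpha);J,\delta)\geq\frac{1}{1+K}\,,
\qquad\text{where}\quad
K:=\left[1-\frac{\epsilon}{1+\delta}\right]^{J}\left[\frac1\alpha-1\right].
\end{equation}
\end{theorem}
\smallskip

Inequality (\ref{eq:main}) implies (\ref{eq:LLM}) factor by factor. It also remains informative as $\delta\to0$, whereas the right-hand side of (\ref{eq:LLM}) tends to zero unless $\alpha=\epsilon=1$. By dominated convergence, (\ref{eq:main}) holds even for $\delta=0$, provided that $U$ does not vanish almost everywhere.

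If $\epsilon=1$ or $\alpha=1$, every point is an approximate domain optimizer. In all other cases the bound cannot be improved.

\smallskip
\begin{proposition}\label{prop:sharp}
Fix $\Theta$ with $0<\lambda(\Theta)<\infty$, and fix $J>0$, $\delta>0$, $\alpha\in(0,1)$ and $\epsilon\in[0,1)$. The infimum of $\pi(\Theta(\epsilon,\alpha);J,\delta)$ over all measurable $U:\Theta\to[0,1]$ equals $1/(1+K)$.
\end{proposition}
\smallskip

As in \cite{LLM}, the equilibrium bound leads to a rule for choosing $J$ and to a finite-time guarantee. Let $P_{\bm{\theta}_k}$ be the law of the $k$-th state of a chain on $\Theta$, and let $\|\mu-\nu\|_{\rm TV}:=\sup_A|\mu(A)-\nu(A)|$.

\smallskip
\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, let $\epsilon>0$ and $\sigma\in(0,1)$, and suppose that
\begin{equation}\label{eq:J}
J\geq\frac{1+\delta}{\epsilon}\left[\log\frac{\sigma}{1-\sigma}+\log\frac1\alpha\right].
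\end{equation}
Then $\pi(\Theta(\epsilon,\alpha);J,\delta)\geq\sigma$ and, for every $k$,
\[
P_{\bm{\theta}_k}(\Theta(\epsilon,\alpha))\geq\sigma-\|P_{\bm{\theta}_k}-\pi(\,\cdot\,;J,\delta)\|_{\rm TV}\,.
\]
\end{corollary}
\smallskip

The corresponding condition in \cite[Corollary~3]{LLM} has the prefactor $(1+\epsilon+\delta)/\epsilon$ and an additional term $2\log\frac{1+\delta}{\delta}$ in the bracket. The total variation term depends on the sampler and is not studied here; see \cite{RR} for methods of bounding it.\footnote{A separate geometric statement, \cite[Theorem~1]{LLM}, bounds $\sup U-U(\theta)$ for $\theta\in\Theta(\epsilon,\alpha)$ when $U$ is Lipschitz. It plays no part in either proof of (\ref{eq:LLM}). As stated, it overlooks maxima on the boundary of $\Theta$: for $\Theta=[0,1]$ and $U(\theta)=\theta$, the point $1/2$ lies in $\Theta(0,1/2)$ and is $1/2$ below the maximum, while the stated bound is $1/4$.}

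\section{Numerical example}\label{sec:num}

Take $\epsilon=\alpha=0.01$ and $\sigma=0.99$. After optimizing over $\delta$, the authors of \cite{LLM} arrive at $\delta=0.15$ and $J=1540$. Condition (\ref{eq:J}) is met by $J=1059$ for the same $\delta$, and by $J=930$ for $\delta=0.01$. Little more can be gained. By Proposition~\ref{prop:sharp}, a guarantee for all $U$ requires $K\leq1/99$. Since $K\geq99\cdot0.99^J$, this forces $J>914$ for every $\delta$. For the expected-value criteria considered in \cite{LLM}, $J$ is also the number of simulations per step of the chain, so a smaller $J$ makes each step cheaper.

\section{Comparison with other approaches}\label{sec:comp}

The proof in \cite{LLM,LLMconf} has six steps.
\begin{enumerate}
\item It introduces the measure $\pi(\,\cdot\,;1,\delta)$ and a multiplicative notion of approximate optimizer relative to it, with two new parameters.
\item It defines a quantile of $U+\delta$ under this measure. The right-continuous distribution function identifies the new optimizers with a superlevel set, and the left-continuous one bounds the masses on the two sides of the quantile.
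\item It converts these masses to Lebesgue measure, losing the factor $(1+\delta)/\delta$.
\item It compares the integrals of $(U+\delta)^J$ over a sublevel set and a superlevel set.
\item It converts the multiplicative notion to Definition~\ref{def}, losing the factor $(1+\delta)/(\epsilon+\delta)$.
\item It inverts the change of parameters.
\end{enumerate}
The proof in the Appendix keeps step~4 and replaces the other five by a single monotone limit.

The closest result outside \cite{LLM,LLMconf} is the utility lemma of McSherry and Talwar \cite{MT}; see \cite[Section~A.2.6]{MM} for a recent version with Lebesgue measure. For a probability measure $\mu$ and a bounded score $q$, put $S_t:=\{q>\sup q-t\}$. The lemma says that the distribution proportional to $e^{Jq}\mu$ gives mass at most $e^{-Jt}/\mu(S_t)$ to the complement of $S_{2t}$. This corresponds to step~4, with the two levels given in advance. As it stands it does not yield Theorem~\ref{thm:LLM}, because a bound of this form is vacuous for moderate $J$, while the right-hand side of (\ref{eq:LLM}) is always positive. One could rerun its proof at a Lebesgue quantile of $U$. One would then still have to identify $\Theta(\epsilon,\alpha)$ in terms of that quantile and bound the volumes on both sides of it, as in step~2. At a failing level, by contrast, the required volume bound is simply the negation of the condition in Definition~\ref{def}. Level sets of positive measure and the case $\epsilon=0$ need no separate treatment.

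\section{Conclusions}\label{sec:end}

The equilibrium bound of Lecchini-Visintini, Lygeros and Maciejowski follows in a few lines from the definition of an approximate domain optimizer, over its whole range of parameters. The direct argument gives the exact worst-case confidence and shows that the offset $\delta$ is not needed for concentration. The proof of Theorem~\ref{thm:main} uses only that $\lambda$ is a finite, non-zero measure on $\Theta$, so it applies unchanged to finite domains and to non-uniform reference measures.

\appendix

Multiplying $\lambda$ by a positive constant changes neither $\Theta(\epsilon,\alpha)$ nor (\ref{eq:pi}), so we take $\lambda(\Theta)=1$. We write $\pi$ for $\pi(\,\cdot\,;J,\delta)$.

\begin{proofof}{Theorem~\ref{thm:main}}
Let $I:=\{u\geq0\mid\lambda(U>u+\epsilon)>\alpha\}$ be the set of failing levels, so that $\Theta(\epsilon,\alpha)=\{U\notin I\}$. If $I$ is empty, this set is all of $\Theta$ and we are done.

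Take any $u\in I$. The set $\{U>u+\epsilon\}$ has measure greater than $\alpha$, so $u+\epsilon<1$ and $\lambda(U\leq u)<1-\alpha$. Bounding $(U+\delta)^J$ from above on $\{U\leq u\}$ and from below on $\{U>u+\epsilon\}\subseteq\{U>u\}$ gives
\[
\frac{\pi(U\leq u)}{\pi(U>u)}
\leq\frac{(u+\delta)^J\,(1-\alpha)}{(u+\epsilon+\delta)^J\,\alpha}
=\left[1-\frac{\epsilon}{u+\epsilon+\delta}\right]^J\left[\frac1\alpha-1\right]
\leq K.
\]
The two probabilities on the left sum to one, so $\pi(U>u)\geq1/(1+K)$.

Since $\lambda(U>u+\epsilon)$ is non-increasing in $u$, the set $I$ is an interval containing $0$. Thus $I=\bigcup_k[0,u_k]$ for some $u_1\leq u_2\leq\cdots$ in $I$ (a constant sequence if $I$ is closed). The sets $\{U>u_k\}$ decrease to $\Theta(\epsilon,\alpha)$, and therefore
\[
\pi(\Theta(\epsilon,\alpha))=\lim_{k\to\infty}\pi(U>u_k)\geq\frac{1}{1+K}\,.
\]
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:LLM}}
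For $\epsilon\in[0,1]$ and $\alpha\in(0,1]$ we have
\[
0\leq1-\frac{\epsilon}{1+\delta}\leq1-\frac{\epsilon}{\epsilon+1+\delta}=\frac{1+\delta}{\epsilon+1+\delta}\,,
\qquad
0\leq\frac1\alpha-1\leq\frac1\alpha\,\frac{1+\delta}{\epsilon+\delta}-1\,,
\]
and $1\leq(1+\delta)/\delta$. Hence $1+K$ is at most the denominator in (\ref{eq:LLM}), and (\ref{eq:main}) implies (\ref{eq:LLM}).
\end{proofof}

The proof of the main theorem is now complete. The remaining two proofs concern the supplementary statements.

\begin{proofof}{Proposition~\ref{prop:sharp}}
For $0<\eta<\min\{1-\alpha,1-\epsilon\}$, choose a measurable $A\subset\Theta$ with $\lambda(A)=\alpha+\eta$. Such a set exists because $\lambda$ has no atoms. Put $U=1$ on $A$ and $U=1-\epsilon-\eta$ elsewhere. The set $\{U>U(\theta)+\epsilon\}$ is empty for $\theta\in A$ and equals $A$ for $\theta\notin A$. Hence $\Theta(\epsilon,\alpha)=A$, and
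\[
\frac{1-\pi(A)}{\pi(A)}
=\left[1-\frac{\epsilon+\eta}{1+\delta}\right]^J\left[\frac{1}{\alpha+\eta}-1\right]
\longrightarrow K\qquad\text{as }\eta\to0.
\]
So the infimum is at most $1/(1+K)$, and Theorem~\ref{thm:main} gives the reverse inequality.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor}}
From $1-x\leq e^{-x}$ and (\ref{eq:J}) we get
\[
K\leq\frac1\alpha\exp\left(-\frac{J\epsilon}{1+\delta}\right)\leq\frac{1-\sigma}{\sigma}\,,
\]
so $\pi(\Theta(\epsilon,\alpha))\geq1/(1+K)\geq\sigma$. The probabilities of $\Theta(\epsilon,\alpha)$ under $\pi$ and $P_{\bm{\theta}_k}$ differ by at most $\|P_{\bm{\theta}_k}-\pi\|_{\rm TV}$, which gives the second assertion.
\end{proofof}

\begin{thebibliography}{10}

\bibitem{KGV}
S.~Kirkpatrick, C.~D. Gelatt, and M.~P. Vecchi.
Optimization by simulated annealing.
\emph{Science}, 220:671--680, 1983.

\bibitem{HS}
H.~Haario and E.~Saksman.
Simulated annealing process in general state space.
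\emph{Advances in Applied Probability}, 23:866--893, 1991.

\bibitem{LLM}
A.~Lecchini-Visintini, J.~Lygeros, and J.~Maciejowski.
Stochastic optimization on continuous domains with finite-time guarantees by Markov chain Monte Carlo methods.
arXiv:0906.1055, 2009. Statement numbers refer to the arXiv text.

\bibitem{Vid}
M.~Vidyasagar.
Randomized algorithms for robust controller synthesis using statistical learning theory.
\emph{Automatica}, 37:1515--1528, 2001.

\bibitem{LLMconf}
A.~Lecchini-Visintini, J.~Lygeros, and J.~Maciejowski.
Simulated annealing: Rigorous finite-time guarantees for optimization on continuous domains.
In \emph{Advances in Neural Information Processing Systems 20 (NIPS 2007)}, pages 865--872. arXiv:0709.2989.

\bibitem{KM}
I.~Kontoyiannis and S.~Meyn.
Fast PAC global optimization via restarted Langevin: Exploration, exploitation, and degenerate cooling.
arXiv:2609.06196, 2026.

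\bibitem{MT}
F.~McSherry and K.~Talwar.
Mechanism design via differential privacy.
In \emph{Proc. 48th IEEE Symposium on Foundations of Computer Science}, pages 94--103, 2007.

\bibitem{LR}
E.~L. Lehmann and J.~P. Romano.
\emph{Testing Statistical Hypotheses}.
Springer, third edition, 2005.

\bibitem{RR}
G.~O. Roberts and J.~S. Rosenthal.
General state space Markov chains and MCMC algorithms.
\emph{Probability Surveys}, 1:20--71, 2004.

\bibitem{MM}
A.~Mustafi and S.~Mukherjee.
On the stability of spherical Hellinger--Kantorovich flows and their implications for differential privacy.
arXiv:2605.23879, 2026.

\end{thebibliography}

\end{document}
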